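# Omnipredicting Convex Losses under Limited Model Capacity: Polylogarithmically Many Linear Scores Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that serves many decision-makers can be retrained for each of their losses, or trained once and post-processed. Omniprediction shows that the second approach loses at most $\varepsilon$ on every convex Lipschitz loss, but known constructions combine $\mathrm{poly}(1/\varepsilon)$ hypotheses. Hu, Tian and Yang raised the goal of *proper* omniprediction for general loss families, in which a single hypothesis would do. We settle this question for convex losses and binary labels, and determine the necessary capacity up to a polynomial. Against bounded linear predictors, an omnipredictor can require $\Omega(\log(1/\varepsilon))$ linear scores, even for weighted hinge losses and under arbitrary post-processing. Conversely, $O(\log^2(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ scores suffice for all convex Lipschitz losses at once, for every distribution and in every dimension. If the linear predictors are passed through a saturating activation, the answer becomes $\Theta(\varepsilon^{-1/2})$.

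## 1 Introduction

A practitioner who publishes a risk prediction rarely knows how it will be used. One clinic may use it to order an inexpensive test and another to recommend surgery, and the two weigh false positives very differently. An *omnipredictor* (Gopalan et al., 2022) is a single model that each user can post-process to do nearly as well as the best hypothesis trained for their own loss.

Finocchiaro, Shah and Tambe (2025) identify an obstacle to doing this with small models. The optimal decision boundary may be linear for every cost and yet rotate as the cost changes. Thresholding a linear score can shift its contours but cannot turn them. A weighted hinge loss escapes the obstacle because its pointwise optimum depends only on the optimal decision, which a small class can represent.

We use this idea to answer a different question: *how many linear scores must an omnipredictor read?* Hu, Tian and Yang (2024) use $O(\varepsilon^{-2})$ scores for the subfamily of matching losses, and name proper omniprediction for general loss families and comparators as a goal. Bateni et al. (2026) study the minimum number of scores, also for matching losses. For the family of all convex Lipschitz losses, for which omnipredictors were introduced, every bound we know of is polynomial in $1/\varepsilon$.

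Concretely, Section 2 constructs a distribution whose decision boundary turns through $d$ orthogonal directions. Section 4 uses it to show that $\Omega(\log(1/\varepsilon))$ scores are needed, so proper omniprediction for convex losses is impossible. Section 5 contains our main result, that polylogarithmically many scores always suffice. Section 6 shows that the saturating class of Finocchiaro et al. requires exponentially more. These results concern representation, and we do not give an efficient algorithm for finding the scores.

## 2 Motivating example

Labels lie in $\{0,1\}$. For a cost $\alpha\in[0,1]$, predicting $1$ with probability $f$ incurs the decision loss
$$\ell^\alpha(f,y)=\alpha f(1-y)+(1-\alpha)(1-f)y .$$
The Bayes decision is $1$ when $\Pr[Y=1\mid X]>\alpha$.

**Example 1.** Draw a stage $J\in\{1,\dots,d\}$, a sign $\zeta\in\{-1,1\}$ and a label $Y$ from a joint law to be specified. Independently draw i.i.d. $N_1,\dots,N_d\sim U[0,1]$. The features are
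$$X_J=\zeta,\qquad X_j=\operatorname{sign}(J-j)\big(1+8\cdot2^{|J-j|}N_j\big)\quad(j\ne J).$$

We will choose laws under which the Bayes boundary for a cost $\alpha_i$ is $\{x_i=0\}$. At stage $i$, the other coordinates are noisy, but the noise always points away from their own decision boundaries. It leaves those decisions intact while hiding $\zeta$ from any score that mixes coordinates.

**Proposition 1.** If $S:\mathbb R^d\to\mathbb R^k$ is linear and $k<d$, then for some $i$ the laws of $S(X)$ given $(J,\zeta)=(i,1)$ and given $(J,\zeta)=(i,-1)$ are within total variation distance $1/2$.

Proofs not given in the body appear in the appendix.

### 2.1 Measuring limited model capacity

For a finite tuple $S$ of real functions of $X$, let $q_S=\mathbb E[Y\mid S(X)]$. For a loss $L:[-1,1]\times\{0,1\}\to\mathbb R$, the least risk of any post-processing of $S$ is
$$R_L(S)=\mathbb E\min_{t\in[-1,1]}\big[(1-q_S)L(t,0)+q_SL(t,1)\big].$$
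Let $\mathcal L$ be the set of losses that are convex and 1-Lipschitz in $t$. For a class $\mathcal H$ of measurable functions into $[-1,1]$, define
$$\operatorname{gap}(S)=\sup_{L\in\mathcal L}\Big[R_L(S)-\inf_{h\in\mathcal H}\mathbb E L(h(X),Y)\Big].$$
If $\operatorname{gap}(S)\le\varepsilon$, then $q_S$ is an $\varepsilon$-omnipredictor under the usual best-response post-processing. Otherwise no function of $S$ is an $\varepsilon$-omnipredictor, even if the post-processing may depend on the distribution.

**Definition 1.** Let $k_{\rm lin}(\varepsilon)$ be the least $k$ with the following property. In every dimension and for every distribution with $\|X\|_2\le1$, some $k$ linear scores have gap at most $\varepsilon$ against $\{x\mapsto\langle w,x\rangle:\|w\|_2\le1\}$. Define $k_{\rm sat}(\varepsilon)$ in the same way for the saturating class $\{x\mapsto\tanh\langle w,x\rangle:w\in\mathbb R^d\}$.

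## 3 Background and Related Work

### 3.1 Decision and surrogate losses

Call a loss $L_j$ *regular* if
$$L_j(t,0)=\int_{-1}^t a_j,\qquad L_j(t,1)=\int_t^1b_j,$$
where $a_j,b_j:[-1,1]\to[0,1]$ are continuous, $a_j$ increases strictly from $a_j(-1)=0$, and $b_j$ decreases strictly to $b_j(1)=0$.

Then $\sigma_j=a_j/(a_j+b_j)$ is an increasing homeomorphism onto $[0,1]$. Its inverse $\tau_j$ maps a forecast to the optimal action. Put $c_j=(a_j+b_j)\circ\tau_j\in(0,2]$. Convexity takes the form
$$\alpha c_j(\alpha)\text{ is increasing},\qquad(1-\alpha)c_j(\alpha)\text{ is decreasing}\tag{1}$$
(cf. Reid and Williamson, 2010). In particular, $\ln c_j$ is 1-Lipschitz as a function of $z=\operatorname{logit}\alpha$.

The measure $d\nu_j=c_j\,d\tau_j$ on $[0,1]$ is atomless, has full support, and has mass at most $4$. A change of variables gives the mixture representation of Schervish (1989):
$$L_j(t,y)=\int\ell^\alpha(\mathbf 1[\sigma_j(t)>\alpha],y)\,d\nu_j(\alpha),\qquad R_{L_j}(S)=\int R^\alpha(S)\,d\nu_j(\alpha).\tag{2}$$
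Here $R^\alpha(S)=\mathbb E\min\{\alpha(1-q_S),(1-\alpha)q_S\}$ is the Bayes risk of $\ell^\alpha$ given $S$. It is 1-Lipschitz in $\alpha$, and adding scores cannot increase it.

**Lemma 2.** For every distribution, class $\mathcal H$ and $\varepsilon>0$, there are regular losses $L_1,\dots,L_n$ and hypotheses $h_1,\dots,h_n\in\mathcal H\cup-\mathcal H$ such that every $S$ satisfies
$$\operatorname{gap}(S)\le\max_j\big[R_{L_j}(S)-\mathrm{opt}_j\big]+3\varepsilon,\qquad\text{where }\mathrm{opt}_j=\mathbb EL_j(h_j(X),Y).$$

### 3.2 Omnipredictors and their size

Gopalan et al. (2022) obtain omnipredictors for $\mathcal L$ from multicalibration. Later work gives near-optimal sample complexity (Okoroafor, Kleinberg and Kim, 2025; Noarov and Roth, 2026). Gibbs and Tibshirani (2025) use the mixture representation to handle all proper losses by ensembling $O(1/\varepsilon)$ cost-sensitive predictors. Keeping one classifier per range of costs goes back to Provost and Fawcett (2001), and non-parallel contours were used to argue for cost-specific fitting by Hand and Vinciotti (2003).

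Closest to our question are Hu et al. (2024) and Bateni et al. (2026). Their binary matching losses satisfy $a_j+b_j=1$, so $c_j$ is constant, and we claim nothing new for that case. Weighted hinge and weighted cross entropy losses have non-constant $c_j$. The variation of $c_j$ drives both of our bounds on $k_{\rm lin}$.

### 3.3 Two classical tools

**The KKM lemma** (Knaster, Kuratowski and Mazurkiewicz, 1929). Let $C_1,\dots,C_n$ be closed subsets of the probability simplex such that every $\lambda$ lies in some $C_j$ with $\lambda_j>0$. Then the sets have a common point.

The same holds for relatively open sets. Let $d_j(\lambda)$ be the distance to the complement of $C_j$, capped at $1$. Then $v=\min_\lambda\max_j\lambda_jd_j(\lambda)$ is positive, and the closed version applies to the sets $\{d_j\ge v\}$.

**Gaussian hypercontractivity** (see O'Donnell, 2014). If $r,r'$ are jointly Gaussian standard vectors with cross-covariance $\chi\cdot\mathrm{Id}$, then every Borel set $A$ satisfies
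$$\Pr[r\in A,\ r'\in A]\le\Pr[r\in A]^{2/(1+|\chi|)}.$$

### 3.4 Revisiting the main question

We can now state the question precisely: *is $k_{\rm lin}(\varepsilon)$ bounded, and if not, must it grow polynomially in $1/\varepsilon$?* Both answers are negative.

## 4 Constantly Many Scores with Post-Processing Do Not Suffice

**Theorem 3.** If $\varepsilon\le5000^{-d}/240$, then $k_{\rm lin}(\varepsilon)\ge d$. The bound is witnessed by $d$ weighted hinge losses, each for a cost whose Bayes decision boundary is linear.

The intuition is that consecutive stages of Example 1 can be given label odds that differ by a large constant factor. Away from stage $i$, the hinge charges the outward noise in $X_i$ only on the label that carries little weight. The noise is therefore nearly free for the comparator $X_i$, while a predictor that merges coordinates loses a constant fraction of the signal at some stage. Accuracy $\varepsilon$ leaves room for $\Omega(\log(1/\varepsilon))$ such stages.

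## 5 Polylogarithmically Many Scores Suffice

**Theorem 4.** For every distribution, every class $\mathcal H$ of measurable functions into $[-1,1]$ and every $\varepsilon\le1/16$, there is a tuple $S$ of
$$O\big(\log^2(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\big)$$
functions in $\operatorname{span}\mathcal H$ with $\operatorname{gap}(S)\le\varepsilon$. The implied constant is absolute. In particular, the same bound holds for $k_{\rm lin}(\varepsilon)$.

If $\mathcal H$ is convex and symmetric, the scores can be rescaled to lie in $\mathcal H$ itself.

Fix the pairs $(L_j,h_j)$ of Lemma 2. We first compete with a weighted average of them, and later choose the weights $\lambda$ by the KKM lemma. Suppose that a forecast $\theta$ solves
$$\sum_j\lambda_jc_j(\theta)\big(h_j(x)-\tau_j(\theta)\big)=0.\tag{3}$$
By convexity, the actions $\tau_j(\theta)$ then have no larger average loss than the actions $h_j(x)$, on either label. However, (3) involves a different score for each $\theta$. We solve it approximately on a grid and recover the remainder from a random linear sketch, in the spirit of Alon, Matias and Szegedy (1999). A third group of scores covers the points at which the comparators' own errors do not pay for the sketch's noise.

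Set
$$\Lambda=\lceil\log_2(1/\varepsilon)\rceil,\qquad\delta=\frac1{2160^2\Lambda},\qquad M=\lceil\ln^2(8\Lambda)\rceil .$$
When the argument is called $z$, we regard $c_j$ as a function of the logit.

**Grid scores.** Let $B_\lambda$ consist of the $O(\Lambda^2)$ scores $\sum_j\lambda_jc_j(z)h_j$ for $z\in\delta\mathbb Z\cap[-\Lambda,\Lambda]$. Let $\hat c_j(z)$ be the piecewise linear interpolant of $c_j(z)$ on this grid, and let $e_j=c_j-\hat c_j$.

**Sketch scores.** Divide $[-\Lambda,\Lambda]$ into $2\Lambda$ unit intervals. For each interval $I$, let $E_I\subset L^2(I)$ be the finite-dimensional span of the derivatives $e_j'$. Each $r\in E_I$ defines a score
$$s_r=\sum_j\lambda_j\langle e_j',r\rangle h_j .$$
For each $I$, draw $45\Lambda M$ independent standard Gaussian vectors in $E_I$, and let $\omega$ denote all the draws. Their law does not depend on $\lambda$. Let $S_{\lambda,\omega}$ consist of $B_\lambda$ and the resulting $O(\Lambda^2M)$ scores. Its risk is described by the quantile
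$$Q_\lambda(\alpha)=\inf\{v:\Pr_\omega[R^\alpha(S_{\lambda,\omega})\ge v]<2\varepsilon^2\},$$
which is 1-Lipschitz in $\alpha$.

**Override scores.** Suppose a decision based on a tuple $B$ may be reversed after consulting one $h_j$, but wrong reversals cost three times the usual amount. The best risks for the two directions of reversal are
$$O_+^\alpha(B)=\inf_{j,f,g}\mathbb E\big[\ell^\alpha(f,Y)-(1-f)g\,\big((1-\alpha)Y-3\alpha(1-Y)\big)\big],$$
$$O_-^\alpha(B)=\inf_{j,f,g}\mathbb E\big[\ell^\alpha(f,Y)-fg\,\big(\alpha(1-Y)-3(1-\alpha)Y\big)\big],$$
where $f=f(B)$ and $g=g(B,h_j)$ take values in $[0,1]$. Both quantities lie in $[0,1]$ and are Lipschitz in $\alpha$. Although the best $j$ depends on $\alpha$, a few hypotheses obtain half of the benefit at every cost.

**Lemma 5.** For every $B$, there is a tuple $T$ of $O(\Lambda^2)$ of the $h_j$ such that, for all $\alpha$ and both signs,
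$$R^\alpha(B,T)\le\tfrac12R^\alpha(B)+\tfrac12O^\alpha_\pm(B)+\varepsilon .$$

The three groups of scores together aim for the risk profile
$$W_\lambda(\alpha)=\tfrac13Q_\lambda(\alpha)+\tfrac13R^\alpha(B_\lambda)+\tfrac16O_+^\alpha(B_\lambda)+\tfrac16O_-^\alpha(B_\lambda).$$
Write $F_j(\lambda)=\int W_\lambda\,d\nu_j-\mathrm{opt}_j$.

**Lemma 6.** Each $F_j$ is upper semicontinuous.

**Lemma 7.** Every $\lambda$ in the simplex satisfies $\sum_j\lambda_jF_j(\lambda)\le6\varepsilon$.

Lemma 7 is the core of the argument. With these lemmas, we prove the main result.

*Proof of Theorem 4.* The sets $\{F_j<7\varepsilon\}$ are open by Lemma 6, and satisfy the KKM hypothesis by Lemma 7. Fix $\lambda$ in their intersection.

For each $\alpha$ we have $\Pr_\omega[R^\alpha(S_{\lambda,\omega})>Q_\lambda(\alpha)]\le2\varepsilon^2$. Take a grid of at most $1/\varepsilon+2$ costs with spacing at most $\varepsilon$. By a union bound, some $\omega$ has $R^\alpha(S_{\lambda,\omega})\le Q_\lambda(\alpha)$ on the whole grid. By the Lipschitz property, $R^\alpha(S_{\lambda,\omega})\le Q_\lambda(\alpha)+\varepsilon$ for all $\alpha$.

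Let $S=(S_{\lambda,\omega},T)$, where $T$ is given by Lemma 5 for $B_\lambda$. Averaging the last bound with the two bounds of Lemma 5 gives $R^\alpha(S)\le W_\lambda(\alpha)+\varepsilon$. By (2),
$$R_{L_j}(S)-\mathrm{opt}_j\le F_j(\lambda)+4\varepsilon\le11\varepsilon\qquad\text{for every }j .$$
Lemma 2 now gives $\operatorname{gap}(S)\le14\varepsilon$ with $O(\Lambda^2M)$ scores. Replacing $\varepsilon$ by $\varepsilon/14$ completes the proof. ∎

The proof shows why rotating contours cost so little under convex losses. By (1), the coefficients $c_j(\theta)$ change by a constant factor only when the odds of $\theta$ do, and only $O(\log(1/\varepsilon))$ such ranges of odds matter.

## 6 Saturating Linear Models

We now turn to the class studied by Finocchiaro et al. (2025). A saturating activation removes the outward noise of Example 1 altogether. As in their analysis of embeddings, the weighted hinge then reaches its Bayes risk in the limit whenever the Bayes decision is linear. The stages no longer need well-separated odds, so many more of them fit.

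**Theorem 8.** $k_{\rm sat}(\varepsilon)=\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.

*Proof.* For the lower bound, take $J$ and $\zeta$ independent and uniform in Example 1, and rescale $X$ into the unit ball. Let
$$\alpha_i=\frac{2i-1}{2d},\qquad\Pr[Y=1\mid J,\zeta]=\alpha_J+\frac{\zeta}{2d}.$$
The Bayes decision for $\alpha_i$ is $\mathbf 1[X_i>0]$. On $[-1,1]$, the weighted hinge with margin one equals $2\ell^{\alpha_i}((1+t)/2,y)$. The hypotheses $\tanh(cX_i)$ approach its Bayes risk as $c\to\infty$.

Given fewer than $d$ linear scores, take $i$ from Proposition 1. At stage $i$, any rule based on the scores disagrees with the Bayes decision with probability at least $1/4$. The stage has probability $1/d$, and a disagreement costs $1/d$ in expected hinge loss. The gap is thus at least $1/(4d^2)$.

For the upper bound, we sparsify the ROC convex hull of Provost and Fawcett by the standard tangent approximation (cf. Rote, 1992). The function $\Phi(\alpha)=\inf_{h\in\mathcal H}R^\alpha(h)$ is an infimum of lines $\alpha\mapsto\mathbb E\ell^\alpha(f(h(X)),Y)$ with slopes in $[-1,1]$, so it is concave. Divide $[0,1]$ into $O(\varepsilon^{-1/2})$ intervals of length at most $\sqrt\varepsilon$, in the interior of each of which the slope of $\Phi$ varies by at most $\sqrt\varepsilon$.

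By compactness, some limit of these lines supports $\Phi$ at the midpoint of each interval. It is within $\varepsilon$ of $\Phi$ on that interval, so some actual line is within $2\varepsilon$. Let $S$ collect the linear scores of the corresponding hypotheses. Then $R^\alpha(S)\le R^\alpha(h)+2\varepsilon$ for all $\alpha$ and all $h\in\mathcal H\cup-\mathcal H$. By (2) and Lemma 2, $\operatorname{gap}(S)\le11\varepsilon$. ∎

## 7 Conclusion and Discussion

We have measured the capacity that a cost-agnostic model needs in order to match every cost-sensitive linear predictor:
$$\Omega\big(\log(1/\varepsilon)\big)\le k_{\rm lin}(\varepsilon)\le O\big(\log^2(1/\varepsilon)(\log\log(1/\varepsilon))^2\big).$$
Proper omniprediction for convex losses is impossible, but exponentially fewer scores suffice than earlier constructions use. The saving depends on the comparator's loss being convex in its linear score, and it disappears under a saturating activation.

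**Future work.** Our two bounds differ by slightly more than one logarithmic factor, and we have not determined the exact order. Theorem 4 uses a fixed point argument, so it leaves open whether the scores can be found in polynomial time. The mixture representation (2) is specific to binary outcomes, and more classes will need a different argument.

## Appendix: Deferred Proofs

### Proof of Proposition 1

Take a nonzero $v\in\ker S$, scaled so that $v_i=2=\max_j|v_j|$ for some $i$. Then $S(X)=S(X+v)$. Given $(J,\zeta)=(i,-1)$, the vector $X+v$ has $i$th coordinate $1$, and its other coordinates are independent shifted uniforms. Its total variation distance from the law of $X$ given $(i,1)$ is at most $\sum_{j\ne i}|v_j|/(8\cdot2^{|i-j|})\le1/2$. ∎

### Proof of Lemma 2

Let $L\in\mathcal L$, and let $t_y$ minimize $L(\cdot,y)$. After reflecting actions and hypotheses if necessary, $t_0\le t_1$. Put
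$$L^\circ(t,0)=L(\max\{t,t_0\},0),\qquad L^\circ(t,1)=L(\min\{t,t_1\},1).$$
Then $L^\circ\in\mathcal L$ and $L^\circ\le L$, with equality on $[t_0,t_1]$. Clipping an action to $[t_0,t_1]$ increases neither component of $L^\circ$. Hence $R_{L^\circ}(S)=R_L(S)$ for every $S$.

Label-dependent constants cancel in the gap. Up to such constants, $L^\circ$ has the integral form of Section 3.1 with monotone functions $a,b$ into $[0,1]$. These pairs form a totally bounded set in $L^1$, in which the regular pairs are dense. So finitely many regular losses $L_j$ approximate every $L^\circ$ uniformly within $\varepsilon$.

Choose $h_j$ within $\varepsilon$ of optimal for $L_j$ over $\mathcal H\cup-\mathcal H$. Passing from $L^\circ$ to $L_j$ costs $\varepsilon$ in each of the two risks, and the choice of $h_j$ costs another $\varepsilon$. ∎

### Proof of Theorem 3

In Example 1, let
$$\Pr[J=i,Y=1]=50^i/C,\qquad\Pr[J=i,Y=0]=50^{-i}/C,$$
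where $C\le2\cdot50^d$ is the normalizing constant. Given $(J,Y)$, let $\zeta=2Y-1$ with probability $0.9$. Put $\alpha_i=50^i/(50^i+50^{-i})$. Almost surely $X$ determines $(J,\zeta)$, and the conditional odds of $Y=1$ are $50^{2J}9^\zeta$. So the Bayes decision for $\alpha_i$ is $\mathbf 1[X_i>0]$.

We first omit the factor $1/C$ and use the unnormalized hinge, equal to $50^i(1+t)_+$ for $y=0$ and $50^{-i}(1-t)_+$ for $y=1$. At stage $i$, each label has total weight one, so the action $X_i$ pays $0.4$. At a stage at distance $m$ from $i$, it pays only on one label, which has weight $50^{-m}$. Its risk is at most
$$0.4+2\sum_{m\ge1}50^{-m}(2+4\cdot2^m)=0.4+\tfrac4{49}+\tfrac13<0.82 .$$

Now let $S$ consist of fewer than $d$ linear scores, and take $i$ from Proposition 1. At stage $i$, the laws of $S(X)$ given the two labels are within total variation distance $0.8\cdot\frac12=0.4$. Since $(1+t)_++(1-t)_+\ge2$, every post-processing of $S$ pays at least $2(1-0.4)=1.2$. The difference exceeds $1/3$.

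Finally, let $\gamma=1/(20\cdot2^d)$, so that $\|\gamma X\|_2\le1$. Use the features $\gamma X$, the comparator $\gamma X_i$, and the loss
$$L(t,0)=\alpha_i(\gamma+t)_+,\qquad L(t,1)=(1-\alpha_i)(\gamma-t)_+,$$
which lies in $\mathcal L$. Risks are multiplied by $\gamma/(C(50^i+50^{-i}))\ge5000^{-d}/80$. Hence $\operatorname{gap}(S)>5000^{-d}/240$. ∎

### Proof of Lemma 5

We treat $O_+$, as $O_-$ follows by exchanging the labels. If $\alpha\notin[\varepsilon,1-\varepsilon]$, then $R^\alpha\le\varepsilon$ and there is nothing to prove. Otherwise let $o=\alpha/(1-\alpha)$, $q=\mathbb E[Y\mid B]$ and $q_j=\mathbb E[Y\mid B,h_j]$. Define
$$A_0(o)=(q-o(1-q))_+,\qquad A_j(o)=\mathbb E\big[(q_j-o(1-q_j))_+\mid B\big].$$
These are nonincreasing in $o$, and $A_j(o)\ge A_0(o)$ by Jensen's inequality. Optimizing the rules conditionally on $B$ gives
$$R^\alpha(B)-R^\alpha(B,h_j)=(1-\alpha)\,\mathbb E[A_j(o)-A_0(o)],$$
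$$R^\alpha(B)-O_+^\alpha(B)=(1-\alpha)\max_j\mathbb E\big(A_j(3o)-A_0(o)\big)_+ .$$

Cover the range of $o$ by $O(\Lambda)$ intervals $[\bar o/3,\bar o]$. On one such interval, put $\Phi_j(o)=\mathbb E(A_j(\bar o)-A_0(o))_+$. This function is continuous, nondecreasing and at most $1$. Since $A_j(3o)\le A_j(\bar o)\le A_j(o)$,
$$R^\alpha(B)-R^\alpha(B,h_j)\ge(1-\alpha)\Phi_j(o),\qquad R^\alpha(B)-O_+^\alpha(B)\le(1-\alpha)\max_j\Phi_j(o).$$
For each $l=1,\dots,\Lambda$, add to $T$ a hypothesis whose $\Phi_j$ reaches $2^{-l}$ earliest in the interval, if any does. At each $o$, either $\max_j\Phi_j(o)\le\varepsilon$, or a selected hypothesis attains at least half of this maximum. ∎

### Proof of Lemma 6

The quantities $R^\alpha(B_\lambda)$, $R^\alpha(S_{\lambda,\omega})$ and $O^\alpha_\pm(B_\lambda)$ are infima over $[0,1]$-valued rules. By density in $L^1$, the rules may be taken continuous. The scores are continuous in $\lambda$, so each continuous rule has a risk that is continuous in $\lambda$. The infima are therefore upper semicontinuous.

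For each $v$, the indicator of $R^\alpha(S_{\lambda,\omega})\ge v$ is then upper semicontinuous in $\lambda$. So is its probability, by Fatou's lemma. If $Q_\lambda(\alpha)<v'$, this probability is below $2\varepsilon^2$ for some $v<v'$, and it remains so near $\lambda$. Thus $Q_\lambda(\alpha)$ is upper semicontinuous. Since $W_\lambda$ is bounded, a second application of Fatou's lemma gives the claim. ∎

### Proof of Lemma 7

Fix $\lambda$, and write $B=B_\lambda$ and $\nu=\sum_j\lambda_j\nu_j$. The data enter only through $(h_1(X),\dots,h_n(X),Y)$, so regular conditional laws exist. The conditional Bayes risks below are infima over a fixed countable family of continuous rules, so they are jointly measurable in their parameters.

**Step 1: a base forecast.** For $\operatorname{logit}\theta\in[-\Lambda,\Lambda]$, the function
$$\theta\mapsto\sum_j\lambda_j\hat c_j(\theta)\big(h_j(X)-\tau_j(\theta)\big)$$
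is continuous and is determined by $B$. If it has a zero, let $\Theta$ be the smallest one and call $B$ *interior*. Otherwise let $\Theta$ be the left endpoint if the function is negative, and the right endpoint if it is positive. Define
$$u_j=h_j(X)-\tau_j(\Theta),\qquad U_\pm=\sum_j\lambda_jc_j(\Theta)(u_j)_\pm,\qquad U=U_++U_-\le4,\qquad Z=U_+-U_- .$$
When $B$ is not interior, $\hat c_j(\Theta)=c_j(\Theta)$. Then either $\Theta\le\varepsilon$ and $Z<0$, or $\Theta\ge1-\varepsilon$ and $Z>0$. In both cases
$$(Y-\Theta)Z\le4\varepsilon.\tag{4}$$
Let $\rho^\alpha=\mathbb E\ell^\alpha(\mathbf 1[\Theta>\alpha],Y)$ be the risk of the base decision. Note that $R^\alpha(B)\le\rho^\alpha$.

**Step 2: the comparators' advantage.** Put
$$\eta(\alpha)=\min\Big\{\frac\Theta\alpha,\frac{1-\Theta}{1-\alpha}\Big\}\in(0,1],\qquad d\tilde\nu=\frac{d\nu}{\eta}.$$
Define the random measures
$$d\mu_+=\sum_j\lambda_jc_j(\Theta)\mathbf 1[\Theta<\alpha<\sigma_j(h_j)]\,d\tau_j,\qquad d\mu_-=\sum_j\lambda_jc_j(\Theta)\mathbf 1[\sigma_j(h_j)<\alpha<\Theta]\,d\tau_j .$$
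Their masses are $U_\pm$, and $\mu_\pm\le\tilde\nu$ by (1). Let
$$D=Y\int(1-\eta)\,d\mu_++(1-Y)\int(1-\eta)\,d\mu_-\ \ge0 .$$
We claim that
$$\int\rho^\alpha d\nu-\sum_j\lambda_j\mathrm{opt}_j\le\mathbb E\big[(Y-\Theta)Z-\tfrac16D\big]+\tfrac16\int\big(2\rho^\alpha-O_+^\alpha(B)-O_-^\alpha(B)\big)d\nu.\tag{5}$$

By (2), the left side is the expectation of $\sum_j\lambda_j[L_j(\tau_j(\Theta),Y)-L_j(h_j,Y)]$. Consider an index with $u_j>0$, and a cost $\alpha\in(\Theta,\sigma_j(h_j))$. Write
$$a=\alpha c_j(\alpha),\quad b=(1-\alpha)c_j(\alpha),\quad a^*=\Theta c_j(\Theta),\quad b^*=(1-\Theta)c_j(\Theta),\quad g=1-a^*/a .$$
By (1), $a\ge a^*$ and $b\le b^*$, so $g\in[0,1]$. For both labels $y$,
$$yb-(1-y)a\ \le\ \big[yb^*-(1-y)a^*\big]-\tfrac16\,y\Big(b^*-\frac{a^*b}a\Big)+\tfrac16\,g\big[yb-3(1-y)a\big].\tag{6}$$
Indeed, the right side equals $b^*-(b^*-b)/6$ when $y=1$, and $-a^*-(a-a^*)/2$ when $y=0$.

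Integrate (6) against $d\tau_j$ over $(\Theta,\sigma_j(h_j))$. The left side becomes $L_j(\tau_j(\Theta),y)-L_j(h_j,y)$. The first term on the right becomes $(y-\Theta)c_j(\Theta)u_j$. Since $b^*-a^*b/a=c_j(\Theta)(1-\eta(\alpha))$, the second becomes the contribution of $j$ to $-D/6$.

Extending $g$ by zero, the third term becomes $\frac16\int g\,((1-\alpha)y-3\alpha(1-y))\,d\nu_j$. For fixed $\alpha$, this $g$ is a function of $(B,h_j)$ that vanishes unless $\Theta<\alpha$. Taking $f=\mathbf 1[\Theta>\alpha]$ in the definition of $O_+$ shows that the integrand has expectation at most $\rho^\alpha-O_+^\alpha(B)$.

Indices with $u_j<0$ are handled by exchanging the labels and reflecting the actions. Summing with weights $\lambda_j$ proves (5).

**Step 3: the gain from one sketch score.** Condition on an interior value $B=\beta$. Write $\mathbb E_\beta$ for the conditional expectation and $\theta$ for the value of $\Theta$. Let $z=\operatorname{logit}\theta$ lie in the grid cell $[z_0,z_0+\delta]$ of the unit interval $I$, and put
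$$\varphi=\sum_j\lambda_ju_je_j'\in E_I .$$
On $I$ we have $|c_j'|\le c_j\le3c_j(\theta)$ almost everywhere, and $\hat c_j'$ is a cellwise average of $c_j'$. Hence $|\varphi|\le6U$. Because $\beta$ is interior and $e_j(z_0)=0$,
$$Z=\sum_j\lambda_je_j(z)u_j=\int_{z_0}^z\varphi .$$
In particular $|Z|\le6\delta U\le U/3$, so $U_\pm\ge U/3$. With $m=\mathbb E_\beta[(Y-\theta)\varphi]\in E_I$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\beta[(Y-\theta)Z]\le\sqrt\delta\,\|m\|.\tag{7}$$

Given $\beta$, observing $s_r$ is equivalent to observing $\langle\varphi,r\rangle$. Let $q_r=\mathbb E_\beta[Y\mid s_r]$. At cost $\alpha$, the Bayes rule based on $s_r$ improves on the base decision by
$$G_r(\alpha)=\begin{cases}\mathbb E_\beta(q_r-\alpha)_+&\alpha\ge\theta,\\ \mathbb E_\beta(\alpha-q_r)_+&\alpha<\theta.\end{cases}$$
This function takes values in $[0,1]$. On each side of $\theta$, it is nonincreasing in the distance from $\theta$.

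To bound its integral from below, we exhibit a particular rule. Let
$$\xi=\pm12\sqrt\delta\,\langle\varphi,r\rangle,$$
with the plus sign if and only if $\langle m,r\rangle\ge0$. If $\xi\ge0$, reverse the base decision at the costs $\alpha>\theta$ with $\tilde\nu((\theta,\alpha))<\xi$. If $\xi<0$, reverse it at the costs $\alpha<\theta$ with $\tilde\nu((\alpha,\theta))<|\xi|$. Let $\Delta$ be the resulting pointwise decrease in $\int\ell^\alpha d\nu$, so that $\int G_r\,d\nu\ge\mathbb E_\beta\Delta$.

Suppose $0<\xi\le U/3$. Since $\xi\le U_+$ and $\mu_+\le\tilde\nu$, the reversed costs form an interval $K$ with $\tilde\nu(K)=\xi$. The identity $\eta\cdot(Y-\alpha)=(Y-\theta)-Y(1-\eta)$, valid for $\alpha>\theta$, gives
$$\Delta=(Y-\theta)\xi-Y\int_K(1-\eta)\,d\tilde\nu .$$
The function $1-\eta$ increases to the right of $\theta$. So among measures on $(\theta,1]$ of mass $\xi$ that are dominated by $\tilde\nu$, the restriction $\tilde\nu|_K$ minimizes its integral. The measure $(\xi/U_+)\mu_+$ is one of these, and therefore
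$$\Delta\ge(Y-\theta)\xi-\frac{3|\xi|}UD .$$
The same bound holds for $-U/3\le\xi<0$, using $\eta\cdot(\alpha-Y)=(\theta-Y)-(1-Y)(1-\eta)$ for $\alpha<\theta$. For any $\xi$ we have $\Delta\ge-|\xi|$, because $\nu\le\tilde\nu$. Combining the cases,
$$\int G_r\,d\nu\ge12\sqrt\delta\,|\langle m,r\rangle|-\mathrm{Err}(r),\qquad\mathrm{Err}(r)=\mathbb E_\beta\Big[\frac{3|\xi|}UD+2|\xi|\mathbf 1[|\xi|>U/3]\Big].$$
When $U=0$ we have $\xi=0$, and the ratio is read as zero.

Now let $r$ be standard Gaussian in $E_I$. For a fixed data point, $|\xi|$ is the absolute value of a centered Gaussian with standard deviation at most $72\sqrt\delta\,U=U/(30\sqrt\Lambda)$. Thus
$$\mathbb E_r\frac{3|\xi|}U\le\frac1{10},\qquad\mathbb E_r\,2|\xi|\mathbf 1[|\xi|>U/3]\le\frac{2U}{30}e^{-50\Lambda}\le\varepsilon .$$
By Markov's inequality, $\mathrm{Err}(r)\le\mathbb E_\beta D+10\varepsilon$ with probability at least $0.9$. Also $|\langle m,r\rangle|\ge\|m\|/2$ with probability at least $0.6$. Using (7), with probability at least $1/2$,
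$$\int G_r\,d\nu\ge\mathbb E_\beta\big[6(Y-\theta)Z-D\big]-10\varepsilon.\tag{8}$$

**Step 4: a deterministic gain profile.** Different vectors $r$ may earn the gain in (8) at different costs. To remove this dependence, let $\pi=1/(8\Lambda)$ and define
$$\bar G_\beta(\alpha)=\max\{v:\Pr_r[G_r(\alpha)\ge v]\ge\pi\}.$$
This function has the same monotonicity as $G_r$, and $\Pr_r[G_r(\alpha)>\bar G_\beta(\alpha)]\le\pi$.

For $l\ge0$, choose $\alpha_l>\theta$ with $\nu([\theta,\alpha_l])=2^{-l}\nu([\theta,1])$, and choose analogous points to the left of $\theta$. With probability at least $3/4$, we have $G_r\le\bar G_\beta$ at all $2\Lambda$ points with $1\le l\le\Lambda$. On this event, monotonicity gives
$$\int_{\alpha_l}^{\alpha_{l-1}}G_r\,d\nu\le\bar G_\beta(\alpha_l)\,\nu([\alpha_l,\alpha_{l-1}])\le2\int_{\alpha_{l+1}}^{\alpha_l}\bar G_\beta\,d\nu\qquad(1\le l\le\Lambda),$$
and likewise on the left. The remaining interval around $\theta$ has $\nu$-mass at most $4\varepsilon$. So $\int G_r\,d\nu\le2\int\bar G_\beta\,d\nu+4\varepsilon$. Some $r$ satisfies both this and (8), and hence
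$$\tfrac13\int\bar G_\beta\,d\nu\ge\mathbb E_\beta\big[(Y-\Theta)Z-\tfrac16D\big]-4\varepsilon.\tag{9}$$
For non-interior $\beta$, set $\bar G_\beta=0$. Then (9) holds by (4).

**Step 5: the sketch attains this profile.** Fix $\alpha$ and an interior $\beta$. The set $A=\{r:G_r(\alpha)\ge\bar G_\beta(\alpha)\}$ has Gaussian measure $p\ge\pi$. The sketch determines $s_r$ for every $r$ in the span of the vectors drawn for $I$. We show that this span is very likely to meet $A$. Hypercontractivity was used for a related subspace sampling problem by Klartag and Regev (2011).

Split the vectors into $45\Lambda$ blocks of size $M$. For one block $r_1,\dots,r_M$, let $N$ be the fraction of sign vectors $v\in\{-1,1\}^M$ with $M^{-1/2}\sum_iv_ir_i\in A$. Then $\mathbb EN=p$. The sums for two independent uniform sign vectors have correlation $\chi=\langle v,v'\rangle/M$. By hypercontractivity and the bound $\mathbb Ee^{t\chi}\le e^{t^2/(2M)}$,
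$$\mathbb EN^2\le\mathbb E_\chi\,p^{2(1-|\chi|)}\le p^2\,\mathbb E_\chi e^{2|\chi|\ln(1/\pi)}\le2p^2e^{2\ln^2(1/\pi)/M}\le15p^2 .$$
Thus $\Pr[N>0]\ge1/15$, and all blocks fail with probability at most $e^{-3\Lambda}\le\varepsilon^3$.

Given $B=\beta$, the Bayes rule based on $S_{\lambda,\omega}$ is never worse than the base decision. It gains at least $\bar G_\beta(\alpha)$ unless $\beta$ is interior and all blocks fail. Therefore
$$R^\alpha(S_{\lambda,\omega})\le\rho^\alpha-\mathbb E\bar G_B(\alpha)+\Pr_B[B\text{ is interior and all blocks fail}].$$
The last term has expectation at most $\varepsilon^3$ over $\omega$, so it is at least $\varepsilon$ with probability at most $\varepsilon^2$. This proves
$$Q_\lambda(\alpha)\le\rho^\alpha-\mathbb E\bar G_B(\alpha)+\varepsilon.\tag{10}$$

**Step 6: combining the bounds.** By (10), the inequality $R^\alpha(B)\le\rho^\alpha$, and $\nu([0,1])\le4$,
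$$\int W_\lambda\,d\nu\le\int\rho^\alpha d\nu-\tfrac13\,\mathbb E\int\bar G_B\,d\nu-\tfrac16\int\big(2\rho^\alpha-O_+^\alpha(B)-O_-^\alpha(B)\big)d\nu+\tfrac43\varepsilon .$$
Applying (9) and then (5), the right side is at most $\sum_j\lambda_j\mathrm{opt}_j+6\varepsilon$. ∎
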